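# Logarithmic Lower Bounds for Mass-Lumped Finite Element Sensitivities of a Planar Variational Inequality of the Second Kind

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christof and Meyer showed that the directional derivatives of the solution map of $-\Delta w+\beta w+\partial|w|\ni f$ involve a surface integral over the interface where $w$ changes sign. We study how accurately the derivatives of the discrete solution map reproduce them, for mass-lumped linear finite elements on quasi-uniform meshes of a convex polygon. For every bounded load satisfying their structural assumptions, and every bounded direction with a nonzero surface term, the error stays away from zero in $H^1$ and is at least $c|\log h|^{-3/2}$ in $L^2$, however the discrete active set is chosen. If a load with a regular interior interface is perturbed by a small eigenfunction series with independent, uniform, algebraically decaying coefficients, the root mean square $L^2$-error in such directions is at least $c|\log h|^{-1/2}$. This is the exact order for $\beta>0$. For $\beta=0$ it is exact up to a factor $(\log|\log h|)^{1/2}$.

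**Key words.** Variational Inequalities of the Second Kind, Sensitivity Analysis, Mass Lumping, Lower Error Bounds, Random Loads

**AMS subject classifications.** 35B30, 35R60, 49J40, 49K40, 65K15, 65N30

## 1. Introduction

We consider the solution map $S:f\mapsto w$ of the variational inequality (VI)

$$
w\in H_0^1(\Omega),\quad a(w,v-w)+\int_\Omega|v|-\int_\Omega|w|\ge\langle f,v-w\rangle\quad\forall v\in H_0^1(\Omega),\tag{P}
$$

where $\Omega\subset\mathbb R^2$ is a convex polygon and $a$ is the bilinear form of $A=-\Delta+\beta$ with a constant $\beta\ge0$. For a class of problems containing (P), Christof and Meyer [5] proved Lipschitz stability and, under structural assumptions on $\{w=0\}$, directional differentiability. Near the interface $\mathcal M:=\{w=0,\ \nabla w\ne0\}$, their derivative $\delta=S'(f;g)$ satisfies

$$
A\delta+\mu\delta=g,\qquad \mu:=\frac{2}{|\nabla w|}\,\mathcal H^1|_{\mathcal M}.\tag{1.1}
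$$

The $H^1$-Lipschitz estimate also holds, with a mesh-independent constant, for the solution map $S_h$ of the mass-lumped linear finite element method. We determine how far the differentiability theorem can be strengthened in the same way. Let the meshes be quasi-uniform, let $g$ be bounded with $\int\delta^2\,d\mu>0$, and put $e_h:=S_h'(f;g)-S'(f;g)$. Our main results are as follows.

- For every bounded load satisfying the assumptions of [5], we have $\|e_h\|_{H^1}\ge c$ and $\|e_h\|_{L^2}\ge c|\log h|^{-3/2}$ for small $h$. No other choice of the discrete active set does better (Theorem 3.3).
- For the small random perturbations of a regular load specified in Assumption 4.3, and for $\beta>0$,
$$
\big(\mathbb E\|e_h\|_{H^s}^2\big)^{1/2}\asymp|\log h|^{-1/2},\qquad 0\le s<1.
$$
The lower bound holds already for the number $\langle g,e_h\rangle$. It also holds for $\beta=0$, where our upper bound has an additional factor $(\log|\log h|)^{1/2}$ (Theorem 4.7).

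By comparison, the solutions themselves converge at an algebraic rate.

The closest earlier work is the following. De los Reyes and Meyer [9] computed the derivatives of the finite-dimensional VI. These solve VIs of the first kind, contain no curvature term, and underlie the trust-region methods in [4, 9]. Christof and Wachsmuth [6] showed that the dual admissible set of (P) is not polyhedric, whereas its discrete counterpart is a box. Abstract differentiability criteria are given in [3, 7]. These works do not estimate $e_h$, and we know of no published lower bound or convergence rate for it.

That many small Dirichlet obstacles can produce a term like $\mu\delta$ is the phenomenon studied by Cioranescu and Murat [8]. Rauls and Wachsmuth [13] found such terms in limits of derivatives of the obstacle problem, and Figari, Orlandi and Teta [10] analyzed the fluctuations for independently placed obstacles. This picture suggests our exponents. A node has capacity of order $1/|\log h|$, so about $|\log h|$ active nodes have to imitate $\mu$. Even spacing would give the exponent $3/2$, and independent placement the exponent $1/2$. Our active nodes, however, are selected by a nonlinear problem, and no independence or separation property is available. The proofs use neither.

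Section 2 fixes the setting and recalls what we need from [5]. Section 3 explains the strategy and proves the bound for arbitrary active sets. Section 4 determines the order for random loads. Section 5 discusses consequences and limitations.

## 2. Preliminaries and Notation

Put $V:=H_0^1(\Omega)$ and $\|v\|^2:=a(v,v)$, and let $\|\cdot\|_*$ be the dual norm. Functions in $V$ are extended by zero, and $\hat v$ is the unitary Fourier transform on $\mathbb R^2$. For complex-valued functions, pairings are extended bilinearly and norms are Hermitian. Integrals against $\mu$ refer to traces. We abbreviate $L:=|\log h|$. The constants $c,C>0$ may depend on the data and the mesh family, but not on $h$.

**Assumption 2.1 (Standing Assumptions).**

a) $\Omega\subset\mathbb R^2$ is a bounded convex polygon.

b) $a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+\beta uv)$ with a constant $\beta\ge0$.

c) $V_h\subset V$ consists of the continuous piecewise affine functions on a shape-regular, quasi-uniform family of triangulations with mesh size $h\to0$.

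Let $I_h$ be nodal interpolation. The discrete solution $w_h=S_h(f)\in V_h$ is defined by

$$
a(w_h,v-w_h)+\int_\Omega I_h|v|-\int_\Omega I_h|w_h|\ge\langle f,v-w_h\rangle\quad\forall v\in V_h.\tag{P$_h$}
$$

The solution of (P) is characterized by $f-Aw\in\partial|\cdot|(w)$ a.e. For bounded $f$, elliptic regularity therefore gives $w\in H^2(\Omega)\cap W^{2,4}_{\rm loc}(\Omega)\subset C^1(\Omega)$.

We call $f\in L^\infty(\Omega)$ *admissible* if [5, Assumption 4.3] holds. This means that $\partial\{w\ne0\}$ is a Lebesgue null set and that, after removal of a closed set $\mathcal C$ of capacity zero, it is a strong Lipschitz curve in which the sets $\mathcal N^\pm:=\{\nabla w=0\}\cap\partial\{\pm w>0\}\setminus\mathcal C$ are relatively open. We use the following special case of [5, Theorems 2.6 and 4.14].

**Theorem 2.2 (Christof and Meyer).** *The map $S:L^\infty(\Omega)\to L^\infty(\Omega)$ is Lipschitz on bounded sets. If $f$ is admissible and $g\in L^\infty(\Omega)$, then $\delta=S'(f;g)$ exists in $V$. It minimizes*

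$$
\tfrac12\|z\|^2+\tfrac12\int z^2\,d\mu-\langle g,z\rangle
$$

*over all $z\in V$ with trace in $L^2(\mu)$ that satisfy certain sign conditions. These are imposed only Lebesgue-a.e. on $\{w=0\}$ and in the trace sense on $\mathcal N^\pm$.*

In particular, $\delta$ is bounded. Moreover, every point of $\mathcal M$ is the center of a disc $B_0\subset\Omega$ in which (1.1) holds weakly and for which $\mu(B_r(x)\cap B_0)\le Cr$ for all $x$ and $r$.

For a set $Z$ of interior nodes, put $V_h^Z:=\{v\in V_h:v|_Z=0\}$. Define $G_h^Zg\in V_h^Z$ by

$$
a(G_h^Zg,v)=\langle g,v\rangle\qquad\forall v\in V_h^Z.
$$

The operator $G_h^Z:V^*\to V$ is symmetric and has norm at most one. The next facts are standard; cf. [4, 9] for b).

**Lemma 2.3.**

a) *The maps $S,S_h:V^*\to V$ are $1$-Lipschitz, and $\|S_h(f)-S(f)\|\le Ch^{1/2}$ uniformly on bounded subsets of $L^2(\Omega)$.*

b) *For all $f,g$ there is a set $Z$ with $S_h'(f;g)=G_h^Zg$. If $f|_{V_h}$ lies outside a Lebesgue null subset of $V_h^*$, then $S_h$ is affine near $f$ with a derivative of the form $G_h^Z$.*

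*Proof.* Ad a): The Lipschitz bounds follow by adding two VIs. Let $\mathcal E$ and $\mathcal E_h$ be the energies minimized in (P) and (P$_h$). For $v\in V_h$ we have $0\le\mathcal E_h(v)-\mathcal E(v)\le Ch\|v\|$. Since $\|w-I_hw\|\le Ch$, strong convexity gives

$$
\tfrac12\|w_h-w\|^2\le\mathcal E(w_h)-\mathcal E(w)\le\mathcal E_h(I_hw)-\mathcal E(w)\le Ch.
$$

Ad b): With the nodal basis functions $\varphi_y$, problem (P$_h$) reads

$$
\langle f-Aw_h,\varphi_y\rangle\in\Big(\int_\Omega\varphi_y\Big)\,\partial|\cdot|(w_h(y))\quad\text{for all interior nodes }y.\tag{2.1}
$$

Hence the loads that produce a given nodal sign pattern form a convex set. On this set, $S_h(f)-S_h(\tilde f)=G_h^Z(f-\tilde f)$, where $Z$ is the zero set of the pattern. These finitely many convex sets partition $V_h^*$, their boundaries are null sets, and every ray has an initial open segment in one of them. ∎

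The residual $g-AG_h^Zg$ vanishes on $V_h^Z$. Let $v$ be continuous and piecewise affine, let $\phi$ be smooth, and suppose that $\phi v=0$ on $Z\cup\partial\Omega$. Subtracting $I_h(\phi v)\in V_h^Z$ and using the interpolation estimate on each triangle, as in [12], we get

$$
|\langle g-AG_h^Zg,\phi v\rangle|\le Ch\,\|g\|_*\|\phi\|_{W^{2,\infty}}\|v\|_{H^1}.\tag{2.2}
$$

We also need a discrete Sobolev inequality, cf. [2]. Let $h$ be small, $h^{1/4}\le r\le1$, $B=B_{4r}(x)\subset\Omega$ and $y\in B_{2r}(x)$. If $v_B$ is the mean of $v\in V_h$ over $B$, then

$$
|v(y)-v_B|^2\le CL\int_B|\nabla v|^2.\tag{2.3}
$$

Indeed, $|v(y)-v_B|\le C\int_B|\nabla v(z)|\,|z-y|^{-1}dz$ by [11, Lemma 7.16]. Use the inverse estimate where $|z-y|<h$ and the Cauchy–Schwarz inequality elsewhere.

## 3. Strategy and a Lower Bound for Arbitrary Active Sets

A function $\delta_h=G_h^Zg$ satisfies $\|\delta_h\|^2=\langle g,\delta_h\rangle$, while $\|\delta\|^2+\int\delta^2d\mu=\langle g,\delta\rangle$. If $\delta_h$ converges weakly to $\delta$, the surface term must therefore reappear as energy of the error. We exploit this in three steps.

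1. We show that this energy cannot all be concentrated at very high frequencies (Proposition 3.2). This proves the first lower bound.
2. For random loads, we obtain an upper bound by multiplying the residual with plane waves and averaging over their frequency (Lemmas 4.5 and 4.6).
3. We use the weak continuity of Jacobian determinants to convert the energy found in step 1 into a lower bound for $\mathbb E\langle g,e_h\rangle^2$ (Theorem 4.7).

Fix a radial $\psi\in C_c^\infty(B_5(0))$ with $0\le\psi\le1$ and $\psi=1$ on $B_4(0)$. Put $\psi_{x,r}:=\psi((\cdot-x)/r)$ and

$$
P_{x,r}(v):=r^{-2}\int_{B_{5r}(x)}|v-v_{B_{5r}(x)}|^2,\qquad F_{x,r}(v):=\Big|\int v\,\Delta\psi_{x,r}\Big|^2.
$$

For $v\in V$, $b\in\mathbb R$ and $\phi\in C_c^\infty(\Omega)$, integration by parts gives

$$
\int\phi|\nabla v|^2=\frac12\int(v-b)^2\Delta\phi+\int(g-\beta v)(v-b)\phi-\langle g-Av,\phi(v-b)\rangle.\tag{3.1}
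$$

**Lemma 3.1.** *Let $g\in L^\infty(\Omega)$ and $v=G_h^Zg$. If $h$ is small, $h^{1/4}\le r\le1$ and $B_{5r}(x)\subset\Omega$, then*

$$
\int_{B_r(x)}|\nabla v|^2\le C\Big(P_{x,r}(v)+L\,F_{x,r}(v)+\int_{B_{5r}(x)}(1+v^2)\Big),
$$

*with $C$ independent of $Z$, $x$ and $r$.*

*Proof.* Denote the three terms in the bracket by $P$, $LF$ and $Q$, and put $\theta:=v_{B_{5r}(x)}$.

Suppose first that $Z\cap B_{2r}(x)=\emptyset$. Use (3.1) with $b=\theta$ and $\phi=\psi_{x,r/4}$. By (2.2), the last term is bounded by

$$
Chr^{-2}(1+|\theta|)\le Cr^2(1+\theta^2)\le CQ.
$$

Thus $\int_{B_r(x)}|\nabla v|^2\le C(P+Q)$.

Otherwise, use (3.1) with $b=0$ and $\phi=\psi_{x,r}$. Since $\phi v$ vanishes on $Z$, the last term is again bounded by $CQ$. Because $\int\Delta\phi=0$, we have

$$
\int v^2\Delta\phi=\int(v-\theta)^2\Delta\phi+2\theta\int v\Delta\phi.
$$

Consequently,

$$
I:=\int_{B_{4r}(x)}|\nabla v|^2\le C(P+Q)+|\theta|F^{1/2}.
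$$

The function $v$ has a zero in $B_{2r}(x)$, and $|\theta-v_{B_{4r}(x)}|^2\le CP$. Hence (2.3) yields $\theta^2\le C(LI+P)$. Young's inequality now gives $|\theta|F^{1/2}\le I/2+C(P+LF)$, and the claim follows. ∎

**Proposition 3.2.** *Let $f$ be admissible, $g\in L^\infty(\Omega)$ and $\delta=S'(f;g)$. Let $\chi\in C_c^\infty(\Omega)$ equal one near a point $x_0\in\mathcal M$ in the support of $\delta^2\mu$. Suppose that $\delta_h=G_h^{Z_h}g\to\delta$ in $L^2(\Omega)$ along a sequence $h\to0$, and put $u_h:=\chi(\delta_h-\delta)$. Along this sequence:*

a) $\liminf\|\delta_h-\delta\|>0$.

b) $\liminf L^{3}\|u_h\|_{L^2}^2>0$.

c) *For every $\vartheta\in(0,1/2]$,*
$$
\liminf\int_{|k|\le h^{-\vartheta}}|k|^2|\hat u_h(k)|^2\,dk>0.
$$

*Proof.* Choose a disc $B_0$ around $x_0$ as after Theorem 2.2, with $\chi=1$ on $B_0$. Choose a compact set $\Gamma\subset\mathcal M\cap B_0$ with $m_0:=\int_\Gamma\delta^2d\mu>0$.

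Ad a): For $\phi\in C_c^\infty(B_0)$, apply (3.1) with $b=0$ to $\delta_h$ and to $\delta$. By (1.1) and (2.2),

$$
\int\phi|\nabla\delta_h|^2\to\int\phi|\nabla\delta|^2+\int\phi\,\delta^2d\mu.\tag{3.2}
$$

Hence no subsequence converges strongly to $\delta$ in $V$.

For b) and c), we first prove that there is a $c_0>0$ such that

$$
\mathcal I_h(r):=\int\Big(\frac1{1+r^2|k|^2}+L\,\frac{r^2|k|^2}{1+r^4|k|^4}\Big)|k|^2|\hat u_h|^2\,dk\ge c_0\tag{3.3}
$$

for all small $h$ and all $r\in[h^{1/4},c_0/L]$.

Let $U_\rho$ be the $\rho$-neighborhood of $\Gamma$, with $U_{3\rho}\subset B_0$, and let $5r<\rho$. We integrate Lemma 3.1 over $x\in U_{2\rho}$ against $r^{-2}dx$. On all discs involved, $\delta_h=\delta+u_h$. Since $P_{x,r}$ and $F_{x,r}$ are nonnegative quadratic forms, we may estimate the two summands separately.

For $\delta$, Poincaré's inequality gives

$$
r^{-2}\int_{U_{2\rho}}P_{x,r}(\delta)\,dx\le C\int_{U_{3\rho}}|\nabla\delta|^2.
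$$

By (1.1) and the boundedness of $\delta$, we have $F_{x,r}(\delta)^{1/2}\le C\mu(B_{5r}(x))+Cr^2$. Here $\mu(B_{5r}(x))\le Cr$, and the integral of this quantity over $U_{2\rho}$ is at most $Cr^2$. Therefore

$$
r^{-2}\int_{U_{2\rho}}F_{x,r}(\delta)\,dx\le Cr.
$$

For $u_h$, Jensen's inequality and Plancherel's theorem give

$$
r^{-2}\int_{\mathbb R^2}P_{x,r}(u_h)\,dx\le Cr^{-2}\sup_{|y|\le10r}\|u_h(\cdot+y)-u_h\|_{L^2}^2\le C\int\frac{|k|^2|\hat u_h|^2}{1+r^2|k|^2}\,dk,
$$

$$
r^{-2}\int_{\mathbb R^2}F_{x,r}(u_h)\,dx=4\pi^2\int r^2|k|^4|\hat\psi(rk)|^2|\hat u_h|^2\,dk.
$$

As $\hat\psi$ decays rapidly, we arrive at

$$
\int_{U_\rho}|\nabla\delta_h|^2\le C\int_{U_{3\rho}}\big(1+\delta_h^2+|\nabla\delta|^2\big)+CLr+C\,\mathcal I_h(r),
$$

with $C$ independent of $\rho$ and $r$. By (3.2), the lower limit of the left side is at least $m_0$. Since $\Gamma$ is a Lebesgue null set, we can fix $\rho$ so that the first term on the right is eventually at most $m_0/4$. For $r\le c_0/L$ with $c_0$ small, so is the second. This proves (3.3), after decreasing $c_0$ if necessary.

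Ad b): Take $r=c_0/L$ and use $\mathcal I_h(r)\le(1+L)r^{-2}\|u_h\|_{L^2}^2$.

Ad c): Average (3.3) over $r\in[h^{\vartheta/2},h^{\vartheta/4}]$ against the probability measure $4\,dr/(\vartheta Lr)$. For every $k$, the average of the bracket is at most

$$
1+\frac4\vartheta\int_0^\infty\frac{t\,dt}{1+t^4}<\infty.
$$

For $|k|>h^{-\vartheta}$ it is at most $(1+L)h^\vartheta$. Since $u_h$ is bounded in $V$, these frequencies contribute $o(1)$. ∎

**Theorem 3.3.** *Let Assumption 2.1 hold, let $f$ be admissible, and let $g\in L^\infty(\Omega)$ be such that $\delta=S'(f;g)$ satisfies $\int\delta^2d\mu>0$. Then there is a $c>0$ such that, for all small $h$ and all sets $Z$ of interior nodes,*

$$
\|G_h^Zg-\delta\|\ge c,\qquad\|G_h^Zg-\delta\|_{L^2}\ge c\,|\log h|^{-3/2}.
$$

*In particular, these bounds hold for $S_h'(\tilde f;g)-\delta$ with any load $\tilde f$.*

*Proof.* If either bound failed, we would obtain a sequence $G_h^{Z_h}g\to\delta$ in $L^2(\Omega)$ that violates part a) or b) of Proposition 3.2. The last assertion follows from Lemma 2.3 b). ∎

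For an individual admissible load, there need not be any convergence.

**Example 3.4.** Let $\Omega=(-1,1)^2$, $f=2\operatorname{sgn}x_1$ and $g=1$. Then $w=A^{-1}\operatorname{sgn}x_1$, and Hopf's lemma shows $\mathcal M=\Omega\cap\{x_1=0\}$. The load is admissible with $\mathcal C=\{(0,\pm1)\}$ and $\mathcal N^\pm=\emptyset$. The trace of $\delta$ on $\mathcal M$ is not zero, since otherwise $\delta=A^{-1}1>0$.

Take meshes that are symmetric about $\mathcal M$ and resolve it by edges. Then $w_h$ is odd, so the left side of (2.1) vanishes at the nodes on $\mathcal M$. By continuity, the discrete solution remains zero there for all nearby loads. Thus $S_h'(f;g)$ vanishes on $\mathcal M$, and so does every weak limit. It follows that $\|e_h\|_{L^2}\ge c$.

## 4. The Order of the Error for Random Loads

We now restrict the loads so that $S'$ is linear and varies continuously.

**Definition 4.1.** A load $f_0\in L^\infty(\Omega)$ with solution $w_0$ is *regular* if $w_0>0$ and $f_0\ge2$ in $\Omega$ near $\partial\Omega$, the set $\{w_0=0\}\subset\Omega$ is nonempty, and $\nabla w_0\ne0$ on this set.

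For examples, take a smooth $\varphi$ that equals one near $\partial\Omega$ and attains zero as a regular value. Then put $w_0=2\varphi A^{-1}1$ and $f_0=Aw_0+\operatorname{sgn}w_0$.

**Lemma 4.2.** *Let $f_0$ be regular. There are $\varepsilon>0$ and a compact set $\Omega_0\subset\Omega$ such that the following holds for all $f,\tilde f$ within $L^\infty$-distance $\varepsilon$ of $f_0$.*

a) *The load $f$ is admissible, and its measure $\mu_f$ is nonzero, supported in $\Omega_0$, and of mass at most $C$. For all $g\in L^\infty(\Omega)$, we have $S'(f;g)=G_fg$, where $G_f:=(A+\mu_f)^{-1}:V^*\to V$.*

b) $\|G_f-G_{\tilde f}\|_{V^*\to V}\le C\|f-\tilde f\|_{L^\infty}^{1/4}$.

*Proof.* Ad a): By Theorem 2.2 and the interior $W^{2,4}$-bound, $w\to w_0$ in $C^1_{\rm loc}(\Omega)$, uniformly in $f$, as $\varepsilon\to0$. Choose an open boundary strip $U\subset\Omega$ with $f_0\ge2$ in $U$ and $w_0>0$ on $\overline U\cap\Omega$. For small $\varepsilon$, we have $Aw\ge f-1\ge0$ in $U$ and $w>0$ on $\Omega\cap\partial U$. The maximum principle gives $w>0$ in $U$.

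Put $\Omega_0:=\Omega\setminus U$. For small $\varepsilon$, we can cover $\{w_0=0\}$ by finitely many fixed rectangles, compactly contained in $\Omega$, near each of which a fixed directional derivative of $w$ is at least $c$. On the rest of $\Omega_0$ we have $|w|\ge c$, and $w$ still changes sign. Hence $\{w=0\}$ is a nonempty compact $C^1$-curve of bounded length on which $|\nabla w|\ge c$. Moreover,

$$
|\{x\in\Omega_0:|w(x)|\le t\}|\le Ct\qquad(t>0).\tag{4.1}
$$

So $f$ is admissible, and the sign conditions in Theorem 2.2 are void.

Ad b): Choose a fixed cutoff $\varphi$ that equals one on the rectangles and is supported where $|\nabla w|\ge c$ for all loads considered. With $Y_w:=\varphi\nabla w/|\nabla w|^2$, the divergence theorem gives

$$
\int z_1z_2\,d\mu_f=-\int_\Omega\operatorname{sgn}(w)\operatorname{div}(z_1z_2Y_w)\qquad(z_1,z_2\in V).
$$

Put $t:=\|f-\tilde f\|_{L^\infty}$ and $\tilde w:=S(\tilde f)$. Theorem 2.2 and (4.1) imply $\|\operatorname{sgn}w-\operatorname{sgn}\tilde w\|_{L^4}\le Ct^{1/4}$. The interior estimate for $A(w-\tilde w)$ then yields $\|Y_w-Y_{\tilde w}\|_{W^{1,4}}\le Ct^{1/4}$. Since

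$$
\|\operatorname{div}(z_1z_2Y)\|_{L^{4/3}}\le C\|z_1\|\|z_2\|\|Y\|_{W^{1,4}},
$$

we obtain $\|\mu_f-\mu_{\tilde f}\|_{V\to V^*}\le Ct^{1/4}$. Now use $G_f-G_{\tilde f}=G_f(\mu_{\tilde f}-\mu_f)G_{\tilde f}$. ∎

Let $b_1,b_2,\dots$ be the $L^2$-orthonormal Dirichlet eigenfunctions of $-\Delta$, ordered by their eigenvalues $\lambda_n$. Recall that $\lambda_n\asymp n$ and $\|b_n\|_{L^\infty}\le Cn^{1/2}$.

**Assumption 4.3 (Random Loads).** The load is

$$
f_\omega=f_0+\sigma\sum_{n\ge1}n^{-\alpha}\omega_nb_n,
$$

where $f_0$ is regular, $\alpha\ge2$, and the $\omega_n$ are independent and uniformly distributed on $[-1,1]$. The number $\sigma>0$ is so small that $\|f_\omega-f_0\|_{L^\infty}\le\varepsilon/2$ for all $\omega$. The meshes and the direction $g\in L^\infty(\Omega)$ do not depend on $\omega$.

This assumption is in force from now on. Finitely many $b_n$ span $V_h^*$, so the law of $f_\omega|_{V_h}$ is absolutely continuous. By Lemma 2.3 b), the derivative $G_h:=S_h'(f_\omega)$ exists almost surely and has the form $G_h^Z$. We write

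$$
G:=G_{f_\omega},\qquad X:=G_h-G,\qquad X[p,q]:=\langle p,Xq\rangle,\qquad\delta:=Gg,\qquad e:=e_h=Xg.
$$

The operator $X$ is real and symmetric and has norm at most two. For real $q\in V^*$, the identities $\|G_hq\|^2=\langle q,G_hq\rangle$ and $\|Gq\|^2+\int(Gq)^2d\mu=\langle q,Gq\rangle$ give

$$
\|Xq\|^2=X[q-2AGq,\,q]+\int(Gq)^2\,d\mu.\tag{4.2}
$$

Since $X$ is the derivative of a uniformly small map, its entries and its $2\times2$ minors are small on average. Part b) below is a quantitative form of the classical weak continuity of Jacobians, cf. [1].

**Lemma 4.4.** *Put $\gamma:=1/(8\alpha+32)$.*

a) *Let $\omega\mapsto p\in V^*$ and $\omega\mapsto q\in L^2(\Omega)$ be bounded by one and $\frac14$-Hölder with constant one for the distance $\sup_n|\omega_n-\tilde\omega_n|$. Then $|\mathbb E X[p,q]|\le Ch^\gamma$.*

b) *For nonrandom $p_1,\dots,p_4$ in the unit ball of $L^2(\Omega)$,*
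$$
\big|\mathbb E\big(X[p_1,p_2]X[p_3,p_4]-X[p_1,p_4]X[p_3,p_2]\big)\big|\le Ch^\gamma.
$$

*Proof.* The map $D(\omega):=S_h(f_\omega)-S(f_\omega)$ is Lipschitz in each variable, uniformly in $h$ and in the index. It satisfies

$$
\|D\|\le Ch^{1/2},\qquad\partial_nD=\sigma n^{-\alpha}Xb_n\quad\text{a.e.}
$$

Let $N:=\lceil h^{-2\gamma}\rceil$. Truncating the eigenfunction expansion of an element of the $L^2$ unit ball after $N$ terms changes it by at most $CN^{-1/2}\le Ch^\gamma$ in $V^*$. We truncate $q$, $p_2$ and $p_4$ in this way.

Ad a): We have to estimate $\mathbb E\langle(q,b_n)p,Xb_n\rangle$ for $n\le N$. Fix all variables except $\omega_n$, and divide $[-1,1]$ into $N^6$ equal intervals. Freezing $(q,b_n)p$ on each interval causes a total error of at most $CN^{-3/2}$. After freezing, the integral over each interval is at most $Cn^\alpha h^{1/2}$ by the fundamental theorem of calculus. Summation over $n$ gives the bound

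$$
C\big(N^{-1/2}+N^{7+\alpha}h^{1/2}\big)\le Ch^\gamma.
$$

Ad b): Put $u:=\langle p_1,D\rangle$ and $v:=\langle p_3,D\rangle$. For $p_2=b_n$ and $p_4=b_l$, the integrand is

$$
\sigma^{-2}(nl)^\alpha(\partial_nu\,\partial_lv-\partial_lu\,\partial_nv).
$$

It vanishes for $n=l$. For $n\ne l$, Green's formula turns the integral of the bracket over $(\omega_n,\omega_l)\in[-1,1]^2$ into $\oint u\,dv=O(h^{1/2})$. Summation gives $CN^{2+2\alpha}h^{1/2}\le Ch^\gamma$. ∎

For the rest of the section, put $R:=h^{-\gamma/16}$ and $\phi_\xi(x):=\exp(i\xi\cdot x)$.

**Lemma 4.5.** *For $|\xi|\le R$, let*

$$
p_\xi:=(A+\mu)(\phi_\xi\delta)=\phi_\xi\big(g+|\xi|^2\delta-2i\,\xi\cdot\nabla\delta\big).
$$

*Then, almost surely,*

$$
\|e\|^2\le\|\phi_\xi Ae\|_*^2+X[g,g]-X[\bar p_\xi,p_\xi]+ChR^4.
$$

*Consequently, $\mathbb E\|e\|^2\le\mathbb E\|\phi_\xi Ae\|_*^2+Ch^{\gamma/2}$, uniformly for $|\xi|\le R$.*

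*Proof.* We drop the index $\xi$. Let $\eta:=g-AG_hg=\mu\delta-Ae$. By (2.2), the restriction of $\phi\eta$ to $V_h^Z$ has norm at most $ChR^2$. The restriction of $p$ to $V_h^Z$ has norm $\|G_hp\|$. Therefore

$$
\|G_hp\|\le\|p-\phi\eta\|_*+ChR^2.
$$

Now $p-\phi\eta=A(\phi\delta)+\phi Ae$ has norm at most $CR$. Squaring and using $|\phi|=1$, we find

$$
\|G_hp\|^2\le\|\phi\delta\|^2+2a(e,\delta)+\|\phi Ae\|_*^2+ChR^4.
$$

On the other hand, $Gp=\phi\delta$, so that

$$
\|G_hp\|^2=\langle\bar p,G_hp\rangle=X[\bar p,p]+\|\phi\delta\|^2+\int\delta^2d\mu.
$$

By (4.2), $\int\delta^2d\mu-2a(e,\delta)=\|e\|^2-X[g,g]$. This proves the first inequality.

By Lemma 4.2, the map $\omega\mapsto p\in L^2(\Omega)$ is bounded and $\frac14$-Hölder with constants $CR^2$. Lemma 4.4 a) thus bounds the expectations of the two $X$-terms by $CR^4h^\gamma$. ∎

Next we choose a distribution of frequencies that decreases the dual norm on average. It comes from the classical hitting time formula for planar Brownian motion, cf. [14]. Put $\kappa_0:=\sqrt\beta+2$.

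**Lemma 4.6.** *For $0<m<\kappa_0\le\kappa$, there is a probability measure $\nu$ on $\mathbb R^2$ with*

$$
\int\frac{d\nu(\xi)}{m^2+|k+\xi|^2}=\frac1{\kappa^2+|k|^2}\quad(k\in\mathbb R^2),\qquad\nu(\{|\xi|>R\})\le C\,\frac{\log(\kappa/m)}{\log R}.
$$

*The second estimate holds whenever $R\ge\kappa_0^2$, with an absolute constant $C$.*

*Proof.* Let $K_0$ be the modified Bessel function, so that $K_0(m|x|)$ has Fourier transform $(m^2+|k|^2)^{-1}$. Let $W$ be planar Brownian motion with $|W_0|=\kappa$. Its hitting time $\tau$ of the circle of radius $m$ is almost surely finite. For $r>0$, the process $\exp(-r^2t/2)K_0(r|W_t|)$, stopped at $\tau$, is a bounded martingale. Hence $\exp(-r^2\tau/2)$ has mean $K_0(\kappa r)/K_0(mr)$.

Let $\nu$ be the law of $\sqrt\tau$ times an independent standard Gaussian vector. Then $\nu$ is symmetric and

$$
\int\phi_\xi(x)\,d\nu(\xi)=\frac{K_0(\kappa|x|)}{K_0(m|x|)}.
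$$

Multiplying by $K_0(m|x|)$ and taking Fourier transforms gives the identity.

The standard bounds $|K_0'(t)|\le1/t$ and $K_0(t)\ge\log(1/t)$ show that, for $|x|\le1/R$,

$$
\int\big(1-\cos(\xi\cdot x)\big)\,d\nu(\xi)\le\frac{\log(\kappa/m)}{\log(R/m)}\le\frac{2\log(\kappa/m)}{\log R}.
$$

Average this over $|x|\le1/R$. For $|\xi|>R$, the average of the integrand is bounded below by a positive absolute constant. This gives the tail estimate. ∎

We can now prove the main theorem.

**Theorem 4.7.** *Let Assumptions 2.1 and 4.3 hold, and let $e_h=S_h'(f_\omega;g)-S'(f_\omega;g)$. Then, for all small $h$:*

a) *For every $s\in[0,1)$,*
$$
\mathbb E\|e_h\|_{H^s}^2\le\frac{C_s}{|\log h|}\quad\text{if }\beta>0,\qquad
\mathbb E\|e_h\|_{H^s}^2\le\frac{C_s\log|\log h|}{|\log h|}\quad\text{if }\beta=0.
$$

b) *If $\mathbb E\int\delta^2d\mu>0$, then*
$$
\|g\|_{L^2}^2\,\mathbb E\|e_h\|_{L^2}^2\ \ge\ \mathbb E\langle g,e_h\rangle^2\ \ge\ \frac{c}{|\log h|}.
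$$

c) $\mathbb E\|e_h\|^2=\mathbb E\int\delta^2d\mu+O(h^\gamma)$.

The hypothesis in b) holds for every nonzero $g\ge0$. Indeed, if $\delta$ vanished on $\mathcal M$, then $\delta=A^{-1}g>0$ in $\Omega$, a contradiction.

*Proof.* Ad a): Choose $m=\sqrt\beta$ if $\beta>0$, and $m=L^{-1/2}$ if $\beta=0$. By Friedrichs' inequality,

$$
\int(m^2+|k|^2)|\hat z|^2\,dk\le\big(1+C(m^2-\beta)\big)\|z\|^2\qquad(z\in V).
$$

The distribution $(\beta-\Delta)e$ on $\mathbb R^2$ extends $Ae$. By duality,

$$
\|\phi_\xi Ae\|_*^2\le\big(1+C(m^2-\beta)\big)\int\frac{(\beta+|k|^2)^2|\hat e|^2}{m^2+|k+\xi|^2}\,dk.
$$

Let $\kappa\ge\kappa_0$, and take $\nu$ from Lemma 4.6. Since $\|e\|\le2\|g\|_*$, integration gives

$$
\int\|\phi_\xi Ae\|_*^2\,d\nu\le\|e\|^2-\int\frac{(\kappa^2-\beta)(\beta+|k|^2)}{\kappa^2+|k|^2}|\hat e|^2\,dk+C(m^2-\beta).
$$

Now integrate the last inequality of Lemma 4.5 over $|\xi|\le R$ against $\nu$. The two terms containing $\mathbb E\|e\|^2$ cancel up to $C\nu(\{|\xi|>R\})$. As $\log R=\gamma L/16$, we obtain

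$$
\mathbb E\int\min(|k|,\kappa)^2|\hat e|^2\,dk\le C\Big(\frac{\log(\kappa/m)}{L}+m^2-\beta+h^{\gamma/2}\Big),
$$

with $C$ independent of $\kappa$. Multiply by $\kappa^{2s-2}$ and sum over $\kappa=2^l\kappa_0$, $l\ge0$. This gives the asserted bounds for $\mathbb E\int\min(|k|^2,|k|^{2s})|\hat e|^2\,dk$.

Finally, $|\hat e|\le C\|e\|_{L^2}$, so a sufficiently small fixed disc of frequencies carries at most half of $\|e\|_{L^2}^2$. Hence the last integral is at least $c\|e\|_{H^s}^2$.

Ad c): Apply Lemma 4.4 a) to (4.2) with $q=g$. The required Hölder continuity follows from Lemma 4.2 b).

Ad b): Fix a real $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $\Omega_0$, and define

$$
q_\xi:=A(\chi\bar\phi_\xi),\qquad d\Lambda(\xi):=\mathbb 1_{\{|\xi|\le R\}}\frac{d\xi}{1+|\xi|^2}.
$$

The functions $q_\xi$ are nonrandom, and $\|q_\xi\|_{L^2}\le CR^2$ for $|\xi|\le R$. The mass of $\Lambda$ is at most $CL$. Since $\langle q_\xi,v\rangle=2\pi\,\widehat{\chi Av}(\xi)$, we have

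$$
\int|\langle q_\xi,v\rangle|^2\,d\Lambda(\xi)\le C\|\chi Av\|_{H^{-1}(\mathbb R^2)}^2\le C\|v\|^2\qquad(v\in V).\tag{4.3}
$$

We compare the two real random variables

$$
N_h:=\int|X[q_\xi,g]|^2\,d\Lambda(\xi),\qquad T_h:=\int X[q_\xi,\bar q_\xi]\,d\Lambda(\xi).
$$

*Step 1: $\liminf\mathbb EN_h>0$.* The distribution

$$
\chi Ae-(1-\Delta)(\chi e)=(\beta-1)\chi e+2\nabla\chi\cdot\nabla e+e\,\Delta\chi
$$

has $H^{-1}(\mathbb R^2)$-norm at most $C\|e\|_{L^2}$. Consequently,

$$
\int_{|k|\le R}|k|^2|\widehat{\chi e}|^2\,dk\le C\big(N_h+\|e\|_{L^2}^2\big).
$$

Suppose that $\mathbb EN_h\to0$ along a sequence. By a), we can pass to a subsequence along which $N_h\to0$ and $\|e\|_{L^2}\to0$ almost surely. On the event $\int\delta^2d\mu>0$, which has positive probability, this contradicts Proposition 3.2 c) with $\vartheta=\gamma/16$.

*Step 2: $\mathbb E\|Xq_\xi\|^2\le C$ for $|\xi|\le R$.* Let $u$ be the real or imaginary part of $\chi\bar\phi_\xi$, and put $q:=Au$. The function $Gq$ minimizes $\|z-u\|^2+\int z^2d\mu$ over $V$. Therefore

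$$
\int(Gq)^2d\mu\le\int u^2d\mu\le C.
$$

By Lemmas 4.2 b) and 4.4 a), the other term in (4.2) has expectation $O(R^4h^\gamma)=o(1)$.

*Step 3: $\mathbb ET_h^2\le CL$.* As $X$ is real and symmetric, Lemma 4.4 b) gives, for $|\xi|,|\zeta|\le R$,

$$
\mathbb E\big(X[q_\xi,\bar q_\xi]\,X[q_\zeta,\bar q_\zeta]\big)=\mathbb E|X[q_\zeta,\bar q_\xi]|^2+O(R^8h^\gamma).
$$

Integrate in $\zeta$ using (4.3), and then in $\xi$ using step 2. This yields

$$
\mathbb ET_h^2\le C\int\mathbb E\|X\bar q_\xi\|^2\,d\Lambda(\xi)+CL^2h^{\gamma/2}\le CL.
$$

*Step 4: Conclusion.* A second application of Lemma 4.4 b) gives

$$
\mathbb E\big(X[g,g]\,X[q_\xi,\bar q_\xi]\big)=\mathbb E|X[q_\xi,g]|^2+O(R^4h^\gamma).
$$

Integrating against $\Lambda$ and using steps 1 and 3, we find for small $h$ that

$$
c\le\mathbb EN_h=\mathbb E\big(X[g,g]\,T_h\big)+o(1)\le\big(CL\;\mathbb E X[g,g]^2\big)^{1/2}+o(1).
$$

Since $X[g,g]=\langle g,e_h\rangle$, this proves b). ∎

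## 5. Conclusions and Comparison with Earlier Results

Theorem 4.7 limits every mesh-uniform version of [5, Theorem 4.14]. Under Assumption 4.3, integrating Lemma 4.2 b) along a segment gives, for small $t>0$,

$$
\Big\|\frac{S(f_\omega+tg)-S(f_\omega)}t-S'(f_\omega;g)\Big\|\le Ct^{1/4}.
$$

With Lemma 2.3 a) and $t=h^{2/5}$, it follows that

$$
\Big\|\frac{S_h(f_\omega+tg)-S_h(f_\omega)}t-S'(f_\omega;g)\Big\|\le Ch^{1/10}.\tag{5.1}
$$

Let $r_h$ be the remainder obtained by replacing $S'$ with $S_h'$ inside the norm in (5.1). Under the hypothesis of Theorem 4.7 b), we conclude that

$$
\mathbb E\|r_h\|^2\ge c,\qquad\mathbb E\|r_h\|_{L^2}^2\ge\frac c{|\log t|}.
$$

Thus the first-order expansion is not mesh-uniform in the energy norm, and no mesh-uniform root mean square remainder bound in $L^2$ is better than $|\log t|^{-1/2}$. Estimate (5.1) also shows that a suitable difference quotient of $S_h$ is asymptotically far more accurate than its exact derivative.

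The results bear on methods that use exact discrete derivatives, such as those in [4, 9]. By symmetry, $Gg$ and $G_hg$ are the $L^2$-gradients of $f\mapsto\langle g,S(f)\rangle$ and $f\mapsto\langle g,S_h(f)\rangle$. The lower bounds therefore apply to discrete adjoint gradients, even for linear objectives. They do not affect convergence of those methods on a fixed mesh. Nor do they apply under the function space assumptions of [9], where $\mathcal M$ is empty. The obstruction is the surface term found in [5], which by Theorem 4.7 c) equals the limiting mean energy of the error.

Several questions remain open. We have not shown that the exponent $3/2$ in Theorem 3.3 is attained by an optimally chosen active set, and we do not know whether the factor $\log|\log h|$ is needed for $\beta=0$. Our analysis is confined to the plane and to nodal quadrature, and it makes no claim about exact integration of $|v|$ or about smoothed problems.
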